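\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\G}{\mathcal{G}^N}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\Sym}{Sym}

\title{Young's axiomatization of the Shapley value -- an exact criterion for convex anonymous classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Pintér proved that Young's axioms characterize the Shapley value on every $M$-closed class of $TU$ games. We introduce a strictly weaker property. On any class it is sufficient for Efficiency, Symmetry and Marginality to characterize the Shapley value, and it is also necessary if the class is a convex set invariant under permutations of the players. Symmetry can be relaxed to Equal Treatment when Pintér's condition holds for pairs of players, so his theorem is a special case. For permutation-invariant classes, we also show that the validity of the axiomatization is decidable if the class is a rational polyhedron, and undecidable, already with four players, if it is a finite union of such polyhedra.
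\end{abstract}

\section{Introduction}

This paper asks on which classes of transferable utility ($TU$) games the axioms of \citet{Young1985} single out the Shapley value \citep{Shapley1953}. An application seldom generates every game. An axiomatic argument supports the use of the Shapley value there only if it can be carried out with the games that do occur.

Young's theorem uses \textit{Efficiency} (\textit{Pareto optimality}, $PO$), \textit{Symmetry} ($SYM$) and \textit{Marginality} ($M$), the last being the part of Strong Monotonicity that his proof needs. It holds on the class of all games and on the class of superadditive games. \citet{Moulin1988} gives another argument for three players.

Several papers deal with further classes. \citet{Neyman1989} works on the additive group generated by the subgames of a single game, and \citet{Khmelnitskaya2003} on constant-sum games. Closest to the present paper is \citet{Pinter2015}, who gives a general sufficient condition, $M$-closedness, under which $PO$, $M$ and the \textit{Equal Treatment Property} ($ETP$) characterize the Shapley value. Another line of work keeps the standard domains and relaxes the axioms, see \citet{Casajus2018} and \citet{BasteckHuettner2023}.

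Some condition on the class is needed: the axiomatization fails, for instance, on assignment games \citep{BrinkPinter2015}. But $M$-closedness is not necessary. As Pintér points out, the classes of essential, superadditive and subadditive games do not have it, and the methods of Young, Moulin and Pintér are pairwise incomparable. We know of no earlier condition that is both necessary and sufficient on a broad family of classes.

Our main result, Theorem \ref{main}, gives such a condition. We call it \textit{weak $M$-closedness}. On an arbitrary class it implies that $PO$, $SYM$ and $M$ characterize the Shapley value. The converse holds on every class that is a convex set and is anonymous, that is, invariant under renaming the players. The class may have any dimension, and it need not be open, closed or a cone; all the classes listed by Pintér are of this kind. For these classes the condition can be checked face by face. If Pintér's condition holds for pairs of players, then both statements remain true with $ETP$ in place of $SYM$, and in this form the result strictly generalizes his theorem. The idea of passing along axiom $M$ to games that have already been settled comes from Young and Pintér. What is new is an algebraic step that settles a whole convex set of games at once, together with the construction of a second solution whenever this step fails on a face.

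The criterion yields an algorithm that decides the validity of the axiomatization on any anonymous rational polyhedron. For anonymous finite unions of rational polyhedra we prove that no such algorithm exists.

Section \ref{prelim} fixes the notation and lists the standard facts we use. Section \ref{result} contains the main theorem, its applications and its limits.

\section{Preliminaries}\label{prelim}

Let $N$ be a finite set of $n \geq 2$ players. A \textit{game} is a function $v : 2^N \to \R$ with $v(\emptyset) = 0$, and $\G$ is the vector space of games. A \textit{class} is a nonempty subset of $\G$. The \textit{marginal contribution function} of Player $i$ is given by $v_i'(S) = v(S \cup \{i\}) - v(S)$, $S \subseteq N$. We write $\partial_i$ for the linear map $v \mapsto v_i'$.

For $\emptyset \neq T \subseteq N$, the \textit{unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. Each game has a unique expansion $v = \sum_T d_T(v) u_T$, whose coefficients are its \textit{dividends}. We have $v_i' = w_i'$ if and only if $d_T(v) = d_T(w)$ for all $T \ni i$.

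The group $\Pi$ of permutations of $N$ acts on games by $(\sigma v)(S) = v(\sigma^{-1}(S))$, and
\begin{equation}\label{perm}
v_i' = w_i' \quad \text{implies} \quad (\sigma v)'_{\sigma(i)} = (\sigma w)'_{\sigma(i)} \ .
\end{equation}
A class is \textit{anonymous} if it is invariant under $\Pi$. For a subgroup $\Gamma$ of $\Pi$, let $\Gamma_k = \{\sigma \in \Gamma : \sigma(k) = k\}$. If $\Gamma$ acts on a set $X$, then $X^\Gamma$ is the set of fixed elements. Players $i$ and $j$ are \textit{equivalent} in $v$, written $i \sim^v j$, if the transposition $(i\,j)$ fixes $v$. An \textit{equivalence set} in $v$ is a set of pairwise equivalent players.

A \textit{solution} on class $A$ is a map $\psi : A \to \R^N$; no regularity is assumed. The \textit{Shapley solution} is $\phi_i(v) = \sum_{T \ni i} d_T(v)/|T|$. A solution $\psi$ on $A$ satisfies

\begin{itemize}
\item $PO$, if $\sum_{i \in N} \psi_i(v) = v(N)$ for all $v \in A$,
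\item $SYM$, if $\psi_{\sigma(i)}(\sigma v) = \psi_i(v)$ whenever $\sigma \in \Pi$, $i \in N$ and $v, \sigma v \in A$,
\item $ETP$, if $\psi_i(v) = \psi_j(v)$ whenever $v \in A$ and $i \sim^v j$,
\item $M$, if $\psi_i(v) = \psi_i(w)$ whenever $v,w \in A$ and $v_i' = w_i'$.
\end{itemize}

Axiom $SYM$ implies $ETP$, and $\phi$ satisfies all four axioms. We say that Young's axiomatization is \textit{valid} on $A$ if $\phi$ is the only solution on $A$ satisfying $PO$, $SYM$ and $M$.

\begin{remark}\label{deviation}
Call $g : A \to \R^N$ a \textit{deviation} if it satisfies $SYM$, $M$ and $\sum_i g_i = 0$. A solution $\psi$ satisfies $PO$, $SYM$ and $M$ exactly when $\psi - \phi$ is a deviation. So validity means that every deviation is zero.
\end{remark}

Following \citet{Pinter2015}, class $A$ is \textit{$M$-closed} if, whenever $S$ is an equivalence set in $v \in A$ and $k \notin S$, some $w \in A$ with $w_k' = v_k'$ has $S \cup \{k\}$ as an equivalence set. We call $A$ \textit{pairwise $M$-closed} if this is required only for $|S| = 1$.

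A \textit{convex class} is a convex subset of $\G$; its members need not be convex games. For a convex class $C$ we write $\aff C$ for the affine hull, $\ri C$ for the relative interior, and $L(C) = \aff C - \aff C$ for the space of directions. The class is \textit{relatively open} if $C = \ri C$. A \textit{face} of a convex class $A$ is a nonempty convex set $F \subseteq A$ that contains each segment in $A$ whose relative interior meets $F$. We use the following facts \citep[Section 18]{Rockafellar1970}.

\begin{itemize}
\item[(F1)] Each $v \in A$ lies in the relative interior of exactly one face, $F(v)$.
\item[(F2)] If $C \subseteq A$ is convex and $\ri C$ meets the face $F$, then $C \subseteq F$.
\item[(F3)] Every face satisfies $F = A \cap \aff F$. Hence a face properly contained in another one has smaller dimension.
\end{itemize}

Tensor powers $L^{\otimes m}$ and symmetric algebras $\Sym(L)$ are always taken \textit{over $\Q$}, also when $L$ is a real vector space. (This is because we admit discontinuous solutions.) Permutations and the maps $\partial_i$ act on them factor by factor; for example, $\partial_i(x_1 \otimes \dots \otimes x_m) = \partial_i x_1 \otimes \dots \otimes \partial_i x_m$.

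For an additive subgroup $\Lambda$ of a real vector space, the group algebra $\Q[\Lambda]$ consists of the finite formal sums $\nu = \sum_{x \in \Lambda} \nu(x)[x]$ with rational coefficients, multiplied by the rule $[x][y] = [x+y]$. Its unit is $1 = [0]$. The \textit{support} of $\nu$ is $\{x : \nu(x) \neq 0\}$, and its \textit{mass} is $\sum_x \nu(x)$. Additive maps induce ring homomorphisms, which we denote by the same symbols; for example, $\partial_i [x] = [\partial_i x]$. We need two classical theorems.

\begin{itemize}
\item[(A1)] (Hilbert--Noether; \citealp[Theorem 1.3.1]{Benson1993}.) If a finite group $\Gamma$ acts by automorphisms on a finitely generated commutative $\Q$-algebra $B$, then $B^\Gamma$ is Noetherian and $B$ is a finitely generated $B^\Gamma$-module.
\item[(A2)] (Krull; \citealp[Corollary 5.4]{Eisenbud1995}.) If $\mathfrak{m}$ is an ideal of a Noetherian commutative ring and $Y$ is a finitely generated module, then some element of $1 + \mathfrak{m}$ annihilates $\bigcap_{s \geq 1} \mathfrak{m}^s Y$.
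\end{itemize}

\section{The main result}\label{result}

We begin with two ways in which the axiomatization can fail. The first is caused by the directions available in the class, the second by its boundary.

\begin{example}\label{first}
(1) On the class of additive games with $v(N) = 0$, the solution $2\phi$ satisfies all the axioms. Note that the game $n u_{\{k\}} - \sum_i u_{\{i\}}$ is fixed by $\Pi_k$, but no game of the class fixed by $\Pi$ gives Player $k$ the same marginal contributions.

(2) Let $n = 4$, and let $A$ consist of the monotone games with $v(N) \leq 1$. Give the players the weights $2,1,1,1$. Let $v(S) = 1$ if $S$ has weight at least $3$, and $v(S) = 0$ otherwise. Suppose that $w \in A$ and $w_k' = v_k'$ for some $k$. If $v_k'(S) = 1$, then $w(S) = 0$ and $w(S \cup \{k\}) = 1$. Every other coalition $T \not\ni k$ is a subset or a superset of such an $S$, so monotonicity and $v_k'(T) = 0$ determine $w(T)$ and $w(T \cup \{k\})$. Thus $w = v$, and axiom $M$ links the vertex $v$ to no other game. Adding $(3,-1,-1,-1)$ to $\phi(v)$, and changing the payoffs in the permuted copies of $v$ accordingly, we get a second solution satisfying the axioms.
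\end{example}

The following notion excludes both phenomena.

\begin{definition}\label{closed}
Let $\Gamma$ be a subgroup of $\Pi$, let $L \subseteq \G$ be a $\Gamma$-invariant linear subspace, and let $R \subseteq N$. The triple $(L,\Gamma,R)$ is \emph{closed} if either $R = \emptyset$, or $R$ is an orbit of $\Gamma$ and for all $k \in R$ and $1 \leq m \leq |\Gamma_k|$:
\begin{equation}\label{tensor}
\text{for each } \theta \in (L^{\otimes m})^{\Gamma_k} \text{ there is } \theta^\ast \in (L^{\otimes m})^{\Gamma} \text{ with } \partial_k \theta^\ast = \partial_k \theta \ .
\end{equation}
\end{definition}

For $\Gamma = \Pi$ and $m = 1$, condition \eqref{tensor} is the case $S = N \setminus \{k\}$ of the $M$-closedness of $L$. So we keep only the last step of Pintér's condition, but impose it on tensor powers too.

\begin{remark}\label{rational}
Suppose that $L$ is spanned by the set $L_0$ of its rational-valued games. Then $L^{\otimes m} = L_0^{\otimes m} \otimes \R^{\otimes m}$, and $\Gamma$ and $\partial_k$ act on the first factor only. Hence \eqref{tensor} holds for $L$ if and only if it holds for the finite-dimensional $\Q$-space $L_0$. There it says that two rational matrices have the same rank.
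\end{remark}

\begin{definition}\label{weak}
Class $A$ is \emph{weakly $M$-closed} if there is a function $r : A \to \{0,1,2,\ldots\}$ with the following property. For each $v \in A$ there are a relatively open convex class $C$ with $v \in C \subseteq A$, a subgroup $\Gamma$ of $\Pi$ leaving $C$ invariant, and a set $R \subseteq N$ such that
\begin{itemize}
\item[(W1)] for all $v^\ast \in C$ and $k \in N \setminus R$ there is $w \in A$ with $\partial_k w = \partial_k v^\ast$ and $r(w) < r(v)$,
\item[(W2)] the triple $(L(C),\Gamma,R)$ is closed.
\end{itemize}
\end{definition}

The set $C$ may consist of a single game. In a convex anonymous class $A$ there is a canonical choice of these data. For a face $F$ of $A$, let
\begin{align*}
\Gamma(F) &= \{\sigma \in \Pi : \sigma F = F\} \ , \\
R(F) &= \{k \in N : v \in F,\ w \in A \text{ and } w_k' = v_k' \text{ imply } w \in F\} \ .
\end{align*}
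Thus $R(F)$ consists of the players for whom axiom $M$ does not lead out of $F$. By \eqref{perm} it is invariant under $\Gamma(F)$.

\begin{theorem}\label{main}
Let $A \subseteq \G$ be a class.
\begin{itemize}
\item[(1)] If $A$ is weakly $M$-closed, then a solution on $A$ satisfies $PO$, $SYM$ and $M$ if and only if it is the Shapley solution.
\item[(2)] If $A$ is convex and anonymous, then the following are equivalent:
\begin{itemize}
\item[(a)] $\phi$ is the only solution on $A$ satisfying $PO$, $SYM$ and $M$,
\item[(b)] $A$ is weakly $M$-closed,
\item[(c)] $(L(F),\Gamma(F),R(F))$ is closed for every face $F$ of $A$.
\end{itemize}
\item[(3)] If $A$ is pairwise $M$-closed, then (1) and (2) also hold with $ETP$ in place of $SYM$.
\end{itemize}
\end{theorem}

The proof rests on five lemmas. In the first two we fix a closed triple $(L,\Gamma,R)$ and a player $k \in R$. We write $H = \Gamma_k$, $\partial = \partial_k$, and
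\[
o(x) = \sum_{\sigma \in H} [\partial \sigma x] \in \Q[\partial L] \ , \qquad x \in L \ .
\]
Where Pintér's argument calls for one symmetric game with prescribed marginal contributions, we construct a symmetric formal combination of games.

\begin{lemma}\label{lift}
For each $x \in L$ there is $\nu \in \Q[L]^\Gamma$ with $\partial \nu = o(x)$.
\end{lemma}

\begin{proof}
(I) \textit{Power sums.} Let $P_m = \sum_{\sigma \in H} (\partial \sigma x)^m \in \Sym(\partial L)$. For $1 \leq m \leq |H|$, apply \eqref{tensor} to $\sum_{\sigma \in H} (\sigma x)^{\otimes m}$ and pass to the symmetric algebra. This gives $P_m^\ast \in \Sym(L)^\Gamma$ with $\partial P_m^\ast = P_m$. Only finitely many games occur in these elements. So there is a finitely generated $\Gamma$-invariant subgroup $\Lambda \subseteq L$ containing $x$ such that each $P_m^\ast$ lies in $\Sym(V)$, where $V$ is the rational span of $\Lambda$. By Newton's identities, every $P_m$ is a polynomial in $P_1,\ldots,P_{|H|}$ with rational coefficients (this is the device behind Noether's degree bound). Hence
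\begin{equation}\label{powers}
P_m \in \partial(\Sym(V)^\Gamma) \quad \text{for all } m \geq 0 \ .
\end{equation}

(II) \textit{Approximate lifts.} Let $B = \Q[\Lambda]$, and let $J$ be its ideal of elements of mass zero. The group $\Lambda$ is free abelian; let $e_1,\ldots,e_q$ be a basis. For each $s \geq 1$, the map $[w] \mapsto \sum_{m < s} w^m/m!$ induces an isomorphism
\[
B/J^s \longrightarrow \Sym(V)/\Sym^{\geq s}(V) \ .
\]
Indeed, the two sides are polynomial rings truncated at degree $s$, in the variables $[e_a]-1$ and $e_a$ respectively, and $[e_a]-1$ is sent to $e_a$ plus terms of higher degree. The isomorphism commutes with $\Gamma$. There is an analogous isomorphism for $\Q[\partial \Lambda] = \partial B$, whose ideal of elements of mass zero is $\partial J$, and the two are compatible with $\partial$.

For an integer $j \geq 1$, the second isomorphism sends $o(jx)$ to $\sum_{m<s} j^m P_m/m!$. By \eqref{powers}, the residue class of $o(jx)$ is therefore the image of a $\Gamma$-fixed element of $B/J^s$. Averaging over $\Gamma$, we can represent this element by a member of $B^\Gamma$. Thus
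\begin{equation}\label{approx}
o(jx) \in \partial(B^\Gamma) + \partial(J^s) \quad \text{for all } j,s \geq 1 \ .
\end{equation}

(III) \textit{Lifts up to a factor.} Let $\mathfrak{m} = J \cap B^\Gamma$. The element $[e_a]-1$ is a root of the monic polynomial $\prod_{\sigma \in \Gamma} (X - ([\sigma e_a]-1))$, whose other coefficients lie in $\mathfrak{m}$. So $([e_a]-1)^{|\Gamma|} \in \mathfrak{m}B$. As the elements $[e_a]-1$ generate $J$, we get $J^c \subseteq \mathfrak{m}B$ for some $c \geq 1$.

By (A1), $Y = \partial B/\partial(B^\Gamma)$ is a finitely generated module over the Noetherian ring $B^\Gamma$, which acts through $\partial$. Since $J^{cs} \subseteq \mathfrak{m}^s B$, relation \eqref{approx} puts the class of each $o(jx)$ in $\bigcap_s \mathfrak{m}^s Y$. By (A2) there is $\mu \in B^\Gamma$ of mass $1$ such that
\begin{equation}\label{factor}
\partial \mu \cdot o(jx) \in \partial(B^\Gamma) \quad \text{for all } j \geq 1 \ .
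\end{equation}

(IV) \textit{Removing the factor.} For $t > 0$, let $\nu \mapsto \nu^{(t)}$ be the ring automorphism induced by $w \mapsto tw$. It commutes with $\Gamma$ and $\partial$. The set
\[
I = \{\eta \in \Q[L]^\Gamma : \partial \eta \cdot o(x) \in \partial(\Q[L]^\Gamma)\}
\]
is an ideal of $\Q[L]^\Gamma$. Scaling \eqref{factor} by $1/j$ shows that $\mu^{(1/j)} \in I$ for all $j \geq 1$. Let $W$ be the support of $\mu$, $p = |W|$ and $t = 1/p!$. Then $\mu^{(lt)} \in I$ for $l = 1,\ldots,p$. Write
\[
\prod_{w \in W} (1 - [-tw]X) = 1 + \sum_{l=1}^p a_l X^l \ .
\]
The set $W$ is $\Gamma$-invariant, so $a_l \in \Q[L]^\Gamma$. The polynomial vanishes at $X = [tw]$ for each $w \in W$. Multiply these equations by $\mu(w)$ and add them. As $\mu$ has mass $1$, the result is $1 + \sum_{l=1}^p a_l \mu^{(lt)} = 0$. Hence $1 \in I$, which is the claim.
\end{proof}

The games occurring in $\nu$ may lie outside the class under study. Convexity lets us bring them inside.

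\begin{lemma}\label{support}
Let $U \subseteq L$ be convex, $\Gamma$-invariant and open in $L$. For each $x \in U$ there is $\nu \in \Q[L]^\Gamma$ with support in $U$ and $\partial \nu = o(x)$.
\end{lemma}

\begin{proof}
Let $\gamma = |\Gamma|$, and let $D$ be the convex hull of the $\Gamma$-orbit of $x$, a compact subset of $U$. Write
\[
\prod_{\sigma \in \Gamma} (X - [\sigma x]) = X^\gamma - \sum_{l=1}^\gamma c_l X^{\gamma-l} \ .
\]
Then $c_l \in \Q[L]^\Gamma$, and the support of $c_l$ lies in $lD$. Each $[\sigma x]$ is a root, so $[m\sigma x] = \sum_l c_l [(m-l)\sigma x]$ for $m \geq \gamma$. Applying $\partial$ and summing over $\sigma \in H$, we get
\begin{equation}\label{recurrence}
o(mx) = \sum_{l=1}^\gamma \partial c_l \cdot o((m-l)x) \ , \qquad m \geq \gamma \ .
\end{equation}

For $0 \leq m < \gamma$, Lemma \ref{lift} gives $\nu_m \in \Q[L]^\Gamma$ with $\partial \nu_m = o(mx)$. Choose a finite set $E \subseteq L$ such that each of these $\nu_m$ is supported in $mD + E$. For $m \geq \gamma$ define $\nu_m = \sum_{l=1}^\gamma c_l \nu_{m-l}$. By induction, using \eqref{recurrence} and $lD + (m-l)D = mD$, every $\nu_m$ is fixed by $\Gamma$, is supported in $mD + E$, and satisfies $\partial \nu_m = o(mx)$.

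Consequently $\nu = \nu_m^{(1/m)}$ is fixed by $\Gamma$, satisfies $\partial \nu = o(x)$, and is supported in $D + \frac{1}{m}E$. For large $m$ this set is contained in $U$.
\end{proof}

The next two lemmas concern the faces of a convex anonymous class.

\begin{lemma}\label{faces}
Let $A$ be convex and anonymous. Suppose that for each face $F$ there is a subgroup $\Gamma$ of $\Gamma(F)$ such that $(L(F),\Gamma,R(F))$ is closed. Then $A$ is weakly $M$-closed.
\end{lemma}

\begin{proof}
Put $r(v) = \dim A - \dim F(v)$. Given $v \in A$, let $F = F(v)$, $C = \ri F$, $R = R(F)$, and take $\Gamma$ from the hypothesis. Then (W2) holds.

To check (W1), let $v^\ast \in \ri F$ and $k \notin R$. There are $a \in F$ and $b \in A \setminus F$ with $a_k' = b_k'$. Write $v^\ast = (1-\lambda)y + \lambda a$ with $y \in \ri F$ and $0 < \lambda < 1$. The game $w = (1-\lambda)y + \lambda b$ lies in $A$, and $\partial_k w = \partial_k v^\ast$. The face $F(w)$ contains $y$ and $b$, so by (F2) it properly contains $F$. By (F3), $r(w) < r(v)$.
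\end{proof}

\begin{lemma}\label{necessity}
Let $A$ be convex and anonymous. If $(L(F),\Gamma(F),R(F))$ is not closed for some face $F$, then there is a nonzero deviation on $A$.
\end{lemma}

\begin{proof}
Denote the triple by $(L,\Gamma,R)$. We first construct functions $p_i : F \to \R$, $i \in R$, such that
\begin{itemize}
\item[(i)] $p_i(v)$ depends only on $v_i'$,
\item[(ii)] $p_{\sigma(i)}(\sigma v) = p_i(v)$ for $\sigma \in \Gamma$,
\item[(iii)] $\sum_{i \in R} p_i = 0$,
\item[(iv)] some $p_i$ is nonzero at a point of $\ri F$.
\end{itemize}

(I) Suppose that $R$ is not an orbit. Being nonempty and $\Gamma$-invariant, it contains two different orbits $R_1$ and $R_2$. Take the constants $p_i = 1/|R_1|$ for $i \in R_1$, $p_i = -1/|R_2|$ for $i \in R_2$, and $p_i = 0$ otherwise.

(II) Suppose that $R$ is an orbit, so that \eqref{tensor} fails for some $k$, $m$ and $\theta$. Let $H = \Gamma_k$. There is a $\Q$-linear functional $\ell$ on $(\partial_k L)^{\otimes m}$ that vanishes on $\partial_k((L^{\otimes m})^\Gamma)$ but not at $\partial_k \theta$. For $\eta \in L^{\otimes m}$ put $b(\eta) = \sum_{\sigma \in H} \ell(\partial_k \sigma \eta)$. Then $b$ is $H$-invariant, $\sum_{\sigma \in \Gamma} b(\sigma \eta) = 0$ for all $\eta$, and $b(\theta) \neq 0$. Choose $x_1,\ldots,x_m \in L$ with $b(x_1 \otimes \dots \otimes x_m) \neq 0$.

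Let $\mathbb{K} \subseteq \R$ be the field generated by the worths of coalitions in the games $x_j$ and in the games of a real basis of $L$. It is countable, so there are reals $\lambda_1,\ldots,\lambda_m$ linearly independent over $\mathbb{K}$. Choose $\mathbb{K}$-linear maps $\alpha_j : \R \to \R$ with $\alpha_j(\lambda_j) = 1$ and $\alpha_j(\lambda_l) = 0$ for $l \neq j$. Apply $\alpha_j$ to a game coalition by coalition. This operation commutes with permutations and with $\partial_k$. It maps $L$ into $L$, because $L$ has a basis of $\mathbb{K}$-valued games. Define
\[
f(x) = b(\alpha_1 x \otimes \dots \otimes \alpha_m x) \ , \qquad x \in L \ .
\]
The function $f$ is $H$-invariant, depends only on $x_k'$ by \eqref{perm}, and satisfies $\sum_{\sigma \in \Gamma} f(\sigma x) = 0$. For $x^\ast = \sum_l \lambda_l x_l$ we have $\alpha_j x^\ast = x_j$. Hence $f(tx^\ast) = t^m f(x^\ast) \neq 0$ for every rational $t \neq 0$.

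Averaging an orbit, choose $z \in \ri F$ fixed by $\Gamma$. For $\sigma \in \Gamma$ and $v \in F$ put $p_{\sigma(k)}(v) = f(\sigma^{-1}(v-z))$. This is well defined because $f$ is $H$-invariant. Properties (i)--(iii) follow from those of $f$ and \eqref{perm}, and (iv) holds at $z + tx^\ast$ for small rational $t > 0$.

(III) It remains to extend these functions to $A$. Let $q_i(v) = p_i(v)$ if $i \in R$ and $v \in F$, and $q_i(v) = 0$ for all other $i \in N$ and $v \in A$. Then $\sum_i q_i = 0$. If $i \in R$ and $v_i' = w_i'$, then by the definition of $R(F)$ either both or neither of $v$ and $w$ lie in $F$. So $q$ satisfies $M$, and therefore
\[
g_i(v) = \sum_{\sigma \in \Pi} q_{\sigma(i)}(\sigma v)
\]
defines a deviation on $A$. Let $v \in \ri F$. If $\sigma v \in F$, then $\sigma F \subseteq F$ by (F2), and $\sigma F = F$ since $\sigma$ has finite order. By (ii), $g_i(v) = |\Gamma| p_i(v)$ for $i \in R$. By (iv), $g \neq 0$.
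\end{proof}

The last lemma compares the two symmetry axioms.

\begin{lemma}\label{etp}
On a pairwise $M$-closed class $A$, axioms $ETP$ and $M$ imply $SYM$.
\end{lemma}

\begin{proof}
Let $\psi$ satisfy $ETP$ and $M$, and fix $v \in A$ and $k \in N$. Call $\sigma \in \Pi$ \textit{good} if there is $w \in A$ with $w'_{\sigma(k)} = (\sigma v)'_{\sigma(k)}$ and $\psi_{\sigma(k)}(w) = \psi_k(v)$. The identity is good.

Let $\sigma$ be good, with witness $w$, and let $j \neq k$. There is $y \in A$ with $y'_{\sigma(k)} = w'_{\sigma(k)}$ that is fixed by $\tau = (\sigma(k)\ \sigma(j))$. By \eqref{perm}, $y'_{\sigma(j)} = (\tau\sigma v)'_{\sigma(j)}$. By $ETP$ and $M$, $\psi_{\sigma(j)}(y) = \psi_{\sigma(k)}(y) = \psi_k(v)$. Hence $\tau\sigma = \sigma \circ (k\,j)$ is good.

The transpositions $(k\,j)$ generate $\Pi$, so every $\sigma$ is good. If $\sigma v \in A$, axiom $M$ now gives $\psi_{\sigma(k)}(\sigma v) = \psi_k(v)$.
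\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) By Remark \ref{deviation} it suffices to show that every deviation $g$ vanishes. We prove $g(v) = 0$ by induction on $r(v)$. Take $C$, $\Gamma$ and $R$ as in Definition \ref{weak}. By (W1), $M$ and the induction hypothesis, $g_i = 0$ on $C$ for $i \notin R$. Hence $\sum_{i \in R} g_i = 0$ on $C$.

Let $k \in R$ and $H = \Gamma_k$. Choose $z \in C$ fixed by $\Gamma$, and put $U = C - z$ and $x = v - z$. Since $R$ is the orbit of $k$, axiom $SYM$ gives, for every $y \in U$,
\begin{equation}\label{orbit}
\sum_{\sigma \in \Gamma} g_k(z + \sigma y) = \sum_{\sigma \in \Gamma} g_{\sigma^{-1}(k)}(z+y) = |H| \sum_{i \in R} g_i(z+y) = 0 \ .
\end{equation}
Take $\nu$ from Lemma \ref{support}. Its coefficients are constant on $\Gamma$-orbits, so \eqref{orbit} gives $\sum_y \nu(y) g_k(z+y) = 0$. By $M$, this sum depends only on $\partial_k \nu$, and $\partial_k \nu = \partial_k \sum_{\sigma \in H} [\sigma x]$. Therefore
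\[
0 = \sum_{\sigma \in H} g_k(z + \sigma x) = |H| \, g_k(v) \ .
\]

(2) Lemma \ref{necessity} shows that (a) implies (c), Lemma \ref{faces} that (c) implies (b), and part (1) that (b) implies (a).

(3) By Lemma \ref{etp}, the two systems of axioms have the same solutions.
\end{proof}

The theorem of \citet{Pinter2015} is the case in which every set $C$ is a single game: it follows from parts (1) and (3) and the next proposition.

\begin{proposition}\label{pinter}
Every $M$-closed class is pairwise $M$-closed and weakly $M$-closed.
\end{proposition}

\begin{proof}
The first property is immediate. For the second, given $v \in A$, let $R$ be a largest equivalence set in $v$, and put $r(v) = n - |R|$ and $C = \{v\}$. Let $\Gamma$ consist of the permutations that fix every player outside $R$; they fix $v$. Then (W1) follows from $M$-closedness, and (W2) holds because $L(C) = \{0\}$.
\end{proof}

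Example \ref{graphs} below shows that the converse is false, even for linear classes. Before it we give three applications. By the first, only the directions of a relatively open convex anonymous class matter, whatever its dimension, size or shape.

\begin{corollary}\label{hull}
Let $A$ be convex, anonymous and relatively open. Young's axiomatization is valid on $A$ if and only if it is valid on $L(A)$.
\end{corollary}

\begin{proof}
Each of the two classes is its own only face. For both, condition (c) says that $(L(A),\Pi,N)$ is closed.
\end{proof}

For instance, \citet{Khmelnitskaya2003} proves validity on the linear space of constant-sum games. It follows on every convex anonymous class that is open in this space, such as the strictly monotone constant-sum games with $v(N) < 1$.

The second application checks the criterion on all faces at once.

\begin{corollary}\label{recession}
Let $A$ be convex and anonymous. Suppose that for each $i$ the space $K_i = \{x \in \G : x_i' = 0\}$ is spanned by games $x$ with $A + x \subseteq A$. Then $A$ is weakly $M$-closed.
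\end{corollary}

\begin{proof}
We apply Lemma \ref{faces}. Let $F$ be a face with $R = R(F) \neq \emptyset$, let $L = L(F)$, and let $\Gamma$ consist of the permutations that fix every player outside $R$. If $i \in R$, $x \in K_i$ and $A + x \subseteq A$, then $F + x \subseteq F$. So $K_i \subseteq L$ for $i \in R$, and $L$ contains the span $L_1$ of the games $u_T$ with $T \not\supseteq R$. For $\sigma \in \Gamma$ and any game $v$ we have $\sigma v - v \in L_1$. By (F3), $\Gamma \subseteq \Gamma(F)$.

We have $L = L_1 \oplus L_2$, where $L_2$ consists of the games in $L$ that have nonzero dividends only on supersets of $R$. Form a $\Q$-basis of $L$ from a $\Q$-basis of $L_2$ and the games $\lambda u_T$, where $T \not\supseteq R$ and $\lambda$ runs over a $\Q$-basis of $\R$. The group $\Gamma$ permutes this basis and the induced basis of $L^{\otimes m}$. For a basis tensor $e$ let $R_e = \{i \in R : \partial_i e \neq 0\}$. Every transposition of two players in $R_e$ fixes all factors of $e$.

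Let $k \in R$. It suffices to check \eqref{tensor} when $\theta$ is the sum of the $\Gamma_k$-orbit of a basis tensor $e$. If $k \notin R_e$, take $\theta^\ast = 0$. Otherwise let $\theta^\ast$ be the sum of the $\Gamma$-orbit of $e$. If $\sigma \in \Gamma$ and $\partial_k \sigma e \neq 0$, then $j = \sigma^{-1}(k) \in R_e$. So $\sigma e = (\sigma \circ (k\,j))e$ belongs to the $\Gamma_k$-orbit of $e$. Hence $\partial_k \theta^\ast = \partial_k \theta$.
\end{proof}

The hypothesis on $K_i$ holds if $A$ is closed under adding every $u_T$, or under adding every $-u_T$. This covers the essential, the (strictly) superadditive and the (strictly) subadditive games. Validity on these classes is known, but they are exactly the classes in the list of \citet{Pinter2015} that his condition does not reach.

For the third application, a \textit{rational polyhedron} is a set given by finitely many weak or strict linear inequalities with rational coefficients.

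\begin{corollary}\label{decidable}
There is an algorithm that, given $N$ and a nonempty anonymous rational polyhedron $A \subseteq \G$, decides whether Young's axiomatization is valid on $A$.
\end{corollary}

\begin{proof}
The faces of $A$ are the nonempty sets obtained by turning some of the weak inequalities into equations. There are finitely many, and a rational basis of each $L(F)$ can be computed. Membership in $\Gamma(F)$ and in $R(F)$ reduces to the solvability of finitely many systems of linear inequalities. By Remark \ref{rational}, condition (c) then amounts to computing orbits and comparing finitely many ranks.
\end{proof}

The next example shows that Theorem \ref{main} is strictly stronger than Pintér's theorem under his own axioms. It also shows that neither the higher tensor powers nor the hypothesis of part (3) can be omitted.

\begin{example}\label{graphs}
Let $n \geq 4$. Let $L$ consist of the games $\sum d_{ij} u_{\{i,j\}}$, summed over unordered pairs, such that $\sum_{j \neq i} d_{ij} = 0$ for each $i$. The only game in $L$ fixed by $\Pi_k$ is zero: the numbers $d_{kj}$ are equal and sum to zero, so they vanish, and then so do the others.

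(1) \textit{For $n \geq 5$, axioms $PO$, $ETP$ and $M$ characterize $\phi$ on $L$, but $L$ is not $M$-closed.} Let $w_{ij} \in L$ have the dividend
\[
\frac{n-2}{n-1} \ , \qquad -\frac{1}{n-1} \qquad \text{or} \qquad \frac{2}{(n-1)(n-3)}
\]
on a pair that meets $\{i,j\}$ in two, one or no players, respectively. Then $N \setminus \{i,j\}$ is an equivalence set in $w_{ij}$ and $\partial_i w_{ij} \neq 0$. But in $L$ only the zero game has $N \setminus \{j\}$ as an equivalence set. So $L$ is not $M$-closed.

It is pairwise $M$-closed. Given $v \in L$ and $j \neq k$, keep the dividends of the pairs containing $k$, and put $d_{jl} = d_{kl}$ for $l \neq j,k$. Then choose the dividends within $N \setminus \{j,k\}$ so that their sum at each $l$ is $-2d_{kl}$. This is possible because the incidence matrix of a complete graph on at least three vertices has full row rank.

It remains to show that $(L,\Pi,N)$ is closed. By Remark \ref{rational} we may work with rational-valued games. Identify $\partial_k v$ with the vector $(d_{kj})_{j \neq k}$, whose coordinates sum to zero. Such vectors are spanned by the $e_j$, $j \neq k$, where $e_j$ is the $j$th unit vector minus the constant vector $1/(n-1)$. Put $p_s = \sum_{j \neq k} e_j^{\otimes s}$. By inclusion--exclusion over coincidences of indices, the $\Pi_k$-average of $e_{j_1} \otimes \dots \otimes e_{j_m}$ is a linear combination of tensor products of the $p_s$, with positions permuted. The images under $\partial_k$ of the $\Pi$-fixed tensors are closed under these operations. So it suffices to show that each $p_s$ is such an image.

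We use induction, starting from $p_1 = 0$. We have $\partial_k w_{kj} = e_j$, and $\partial_k w_{ij} = (e_i+e_j)/(3-n)$ for $i,j \neq k$. Expanding the powers gives
\[
\partial_k \sum_{\{i,j\} \subseteq N} w_{ij}^{\otimes s} = \left( 1 + \frac{n-1-2^{s-1}}{(3-n)^s} \right) p_s + \rho_s \ ,
\]
where $\rho_s$ is a linear combination of permuted products $p_a \otimes p_{s-a}$ with $0 < a < s$. For $n \geq 5$ and $s \geq 2$ we have $|n-1-2^{s-1}| < (n-3)^s$. So the coefficient of $p_s$ is nonzero, which completes the induction. Theorem \ref{main} now applies.

(2) \textit{The case $m = 1$ of \eqref{tensor} is not enough.} For $n \geq 5$, consider the games $\sum d_{ij} u_{N \setminus \{i,j\}}$, with the same constraints on the $d_{ij}$. Only the zero game is fixed by $\Pi_k$, so \eqref{tensor} holds for $m=1$. However, $v_k'$ determines the $d_{ij}$ with $i,j \neq k$, and hence $v$. So $M$ is vacuous. With $q_i = \sum_{j \neq i} d_{ij}^2$, the formula $g_i = q_i - \frac{1}{n}\sum_l q_l$ defines a deviation. It is nonzero when the $d_{ij}$ alternate between $1$ and $-1$ along a four-cycle and vanish elsewhere.

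(3) \textit{Axiom $SYM$ cannot always be replaced by $ETP$.} For $N = \{1,2,3,4\}$, the games in $L$ satisfy $d_{12} = d_{34}$, $d_{13} = d_{24}$ and $d_{14} = d_{23}$. Each is thus fixed by a transitive group, and $PO$ and $SYM$ determine the payoffs. On the other hand, $v_k'$ determines $v$, and the game with $(d_{12},d_{13},d_{14}) = (1,0,-1)$ has no two equivalent players. So $PO$, $ETP$ and $M$ allow any efficient payoff vector in this game.
\end{example}

Finally, convexity cannot be dropped from Corollary \ref{decidable}. Beyond convex classes, no exact criterion can be effective.

\begin{theorem}\label{undecidable}
Let $n = 4$. No algorithm decides, for an anonymous class given as a finite union of rational polyhedra, whether Young's axiomatization is valid on it. The same holds with $ETP$ in place of $SYM$.
\end{theorem}

\begin{proof}
Consider maps $h : \R^2 \to \R^2$ that are affine, with rational coefficients, on each member of a finite partition of the plane into rational polyhedra. Such a map is \textit{mortal} if every trajectory $x, h(x), h(h(x)), \ldots$ passes through $0$. \citet{Blondel2001} prove that mortality is undecidable. Changing $h(0)$ does not affect mortality, so we may assume $h(0) = 0$.

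Let $N = \{1,2,3,4\}$. For $i,c \in \{1,2\}$ and $x \in \R^2$ put
\begin{align*}
y_i(c,x) &= c\,u_{\{i\}} + x_1 u_{\{i,3\}} + x_2 u_{\{i,3,4\}} \ , \\
v_{c,x} &= y_1(c,x) + y_2(3-c,h(x)) \ .
\end{align*}
Let $Z$ be the class of games in which all singletons have worth zero. Let $A$ consist of $Z$ and all permuted copies of the games $c\,u_{\{1\}}$ and $v_{c,x}$. Then $A$ is an anonymous finite union of rational polyhedra, computable from $h$.

(I) Suppose that $h$ is mortal. Let $\psi$ satisfy $PO$, $ETP$ and $M$ on $A$, and let $g = \psi - \phi$. For $v \in \G$ write $v^0 = v - \sum_i v(\{i\})u_{\{i\}} \in Z$. The solution $v \mapsto (v(\{i\}) + \psi_i(v^0))_{i \in N}$ satisfies the same three axioms on $\G$. By Young's theorem, in the form proved by \citet{Pinter2015}, it equals $\phi$. So $g = 0$ on $Z$. If $v \in A$ and $v(\{i\}) = 0$, then $\partial_i v = \partial_i v^0$, and hence $g_i(v) = 0$. With $PO$, this shows that $g$ vanishes on the copies of $c\,u_{\{1\}}$. It also shows that $g(\sigma v_{c,x}) = 0$ as soon as its coordinate $\sigma(1)$ or $\sigma(2)$ is zero.

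We prove $g(\sigma v_{c,x}) = 0$, for all $\sigma$ and $c$, by induction on the number of steps that $x$ needs to reach $0$. If $x = 0$, Player $\sigma(1)$ has the same marginal contributions as in $\sigma(c\,u_{\{1\}})$. Otherwise, Player $\sigma(2)$ has the same marginal contributions as in $(\sigma \circ (1\,2))v_{3-c,h(x)}$, where $g$ vanishes by induction. In both cases $M$ gives the claim. Thus $\psi = \phi$.

(II) Suppose that $h$ is not mortal. Let $X \neq \emptyset$ be the set of points whose trajectories avoid $0$. Then $0 \notin X$, and $x \in X$ if and only if $h(x) \in X$. For $v \in A$ put $g_i(v) = (-1)^{v(\{i\})}$ if $v(\{i\}) \in \{1,2\}$ and
\[
\Bigl( \sum_{T \ni i,\ |T|=2} d_T(v) \ , \sum_{T \ni i,\ |T|=3} d_T(v) \Bigr) \in X \ ,
\]
and put $g_i(v) = 0$ otherwise. This map satisfies $SYM$ and $M$. It vanishes except on the games $\sigma v_{c,x}$ with $x \in X$, where it has one coordinate $1$, one coordinate $-1$ and two zeros. So it is a nonzero deviation.

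Hence, with either symmetry axiom, the Shapley solution is characterized on $A$ exactly when $h$ is mortal.
\end{proof}

Two cases are not settled here. For convex classes that are not anonymous we have only the sufficient condition. For $ETP$ our criterion is exact only on those convex anonymous classes that are pairwise $M$-closed.

\end{document}
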